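\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Clip}{\mathsf{Clip}}

\title{\bf The Robustness Radius Is a Privacy Parameter:\\ Tight Amplification by Sampling in Federated Learning\\ with Client Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning needs protection against both privacy attacks and Byzantine clients. The DP-BREM protocol of Gu, Li and Xiong addresses both: it samples records, accumulates their gradients in client momentum, samples clients, clips their momentum for robustness, and then adds Gaussian noise. We ask how much its two sampling steps really amplify privacy. We determine the worst-case privacy curve in the long-run limit, with matching upper and lower bounds. It is a Gaussian curve with an explicit parameter $\mu$. Selecting clients secretly at rate $q$ multiplies the leading term of $\mu^2$ by the Fisher information of a two-component Gaussian mixture. This factor rises from $q^2$ to $q$ as the robustness radius grows, and equals $q/2$ when the radius is $\sqrt{2\ln((1-q)/q)}$ noise standard deviations. Momentum contributes a second explicit factor, which shows that amplification by record sampling survives. We also prove a finite-horizon R\'enyi guarantee, and show that the published accountant of DP-BREM understates the privacy loss: settings reported as $\epsilon=3$ and $8$ have worst-case $\epsilon\geqslant4.2$ and $15.2$.
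\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{fedavg}, several data holders train one model by exchanging updates with a server. When the holders are institutions such as hospitals, two things can go wrong. The released models may expose individual records, and corrupted participants may derail training. Record-level differential privacy (DP) addresses the first risk, and Byzantine-robust aggregation addresses the second.

Gu, Li and Xiong \cite{brem} combine the two defenses in DP-BREM. Following Karimireddy et al.\ \cite{lfh}, each client keeps a momentum vector, and the server clips it to a ball of radius $C$ around the previous aggregate. Noise is added only after this clipping. Records are sampled at rate $p$ and clients at rate $q$. The protocol is then accounted for like DP-SGD \cite{abadi} with sampling rate $qp$, and in the usual parameter range the resulting budget does not depend on $C$.

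Neither sampling step behaves as it does in DP-SGD. A sampled record stays in the momentum and is observed many times. A sampled client brings all its other records with it, and these may reveal that it was selected. The robustness radius limits how visible the client can be, so it should affect privacy. In this paper, we ask: \emph{how much amplification do the two sampling steps provide, as a function of the momentum and the robustness radius?} Table \ref{tab:compare} summarizes the answer. Our main contributions are:

1) We compute the worst-case Fisher information $J(q,c)$ of one round with secret client selection, where $c$ is the radius measured in noise standard deviations (Lemma \ref{lem:J}). We locate its transition from $q^2$ to $q$.

2) We prove that the worst-case privacy curve converges to an explicit Gaussian curve determined by $J(q,c)$ and the momentum (Theorem \ref{thm:main}). The upper bound covers every loss function and every adaptive behavior of the other clients. The matching lower bound uses linear losses and clients that follow the protocol. To our knowledge, the tight dependence on the radius was unknown even without momentum.

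3) We give a R\'enyi guarantee that holds for every horizon (Theorem \ref{thm:rdp}), and explicit attacks showing that Theorem 1 of \cite{brem} fails at that paper's own parameters (Section \ref{sec:eval}).

\begin{table}[t]
\centering\small
\caption{Leading term of the squared Gaussian-DP parameter, relative to training without any sampling.}
\label{tab:compare}
\begin{tabular}{l|c|l}
\hline
Setting & Factor & Status\\
\hline
DP-SGD with sampling rate $qp$ \cite{bu} & $q^2$ & tight in the limit\\
DP-BREM as accounted in \cite{brem} & $q^2/2$ & not valid\\
DP-BREM, announced selection (Theorem \ref{thm:main}) & $q$ & tight in the limit\\
DP-BREM, hidden selection (Theorem \ref{thm:main}) & $J(q,c)\in[q^2,q]$ & tight in the limit\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Differential Privacy}

Let $P$ and $Q$ be the laws of the adversary's view with and without a target record, and let $L=dP/dQ$. The smallest $\delta$ for which this pair satisfies $(\epsilon,\delta)$-DP in both directions is
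\begin{equation}\label{eq:profile}
\delta(\epsilon)=\max\big\{\E_Q(L-e^\epsilon)_+,\ \E_Q(1-e^\epsilon L)_+\big\}.
\end{equation}
A mechanism is $\mu$-Gaussian DP \cite{gdp} if, for all $\epsilon\geqslant0$ and all such pairs, $\delta(\epsilon)$ is at most
\[
\delta_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\Phi(-\epsilon/\mu-\mu/2).
\]
This is the curve of $\N(\mu,1)$ against $\N(0,1)$, and $\Phi$ is the standard normal distribution function. The two R\'enyi divergences of order $\alpha>1$ are $\frac1{\alpha-1}\ln\E_QL^\alpha$ and $\frac1{\alpha-1}\ln\E_QL^{1-\alpha}$.

\subsection{DP-BREM}

Let $\Clip_C$ be the Euclidean projection onto the ball of radius $C$. In round $t=1,\dots,T$, each of the $n$ clients draws a batch $\mathcal D_{i,t}$ by keeping each of its $N_i$ records independently with probability $p_i$. Whether or not it is selected, it computes
\[
\bm g_{t,i}=\frac1{p_iN_i}\sum_{\bm x\in\mathcal D_{i,t}}\Clip_R\big(\nabla\ell(\bm x,\bm\theta_{t-1})\big),\qquad
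\bm m_{t,i}=(1-\beta)\bm g_{t,i}+\beta\bm m_{t-1,i},
\]
where $\beta\in[0,1)$ and the recursion starts from $\bm m_{1,i}=\bm g_{1,i}$. The server puts each client into a set $\mathcal S_t$ independently with probability $q$. Starting from $\tilde{\bm m}_0=0$, it computes
\begin{equation}\label{eq:server}
\tilde{\bm m}_t=\tilde{\bm m}_{t-1}+\frac1{|\mathcal S_t|}\Big[\sum_{i\in\mathcal S_t}\Clip_C(\bm m_{t,i}-\tilde{\bm m}_{t-1})+R\sigma Z_t\Big],\qquad Z_t\sim\N(0,\mathbf I_d),
\end{equation}
skipping the round if $\mathcal S_t$ is empty. The model $\bm\theta_t$ is obtained by a step along $-\tilde{\bm m}_t$.

Write $p,N$ for the parameters of the target's client, and put
\[
s=\sigma pN,\qquad c=\frac{C}{R\sigma},\qquad \gamma=\frac{1-\beta}{1+\beta},\qquad \lambda=\frac{\gamma}{s^2}.
\]
Thus $s$ is the usual noise multiplier. When $s\geqslant1/(2c)$, Theorem 1 of \cite{brem} asserts the curve $\delta_\mu$ with
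\begin{equation}\label{eq:claimed}
\mu^2=q^2p^2T\big(e^{1/(2s^2)}-1\big).
\end{equation}

\section{Problem Statement and Motivation}

\subsection{Problem Statement}

\textbf{System Model.} Neighboring inputs differ by adding or removing one record of an honest client. As in the sensitivity computation of \cite{brem}, the normalizer $pN$ is a public constant. The server samples clients and adds noise as prescribed.

\textbf{Threat Model.} The adversary sees every $\tilde{\bm m}_t$ and controls all other clients. We distinguish two cases.

1) \emph{Announced selection.} The adversary also learns $\mathcal S_t$. This is the position of the server when \eqref{eq:server} is computed by ideal secure aggregation, as in DP-BREM\textsuperscript{+} \cite{brem}.

2) \emph{Hidden selection.} The adversary is not told when the target's client is selected. Since $|\mathcal S_t|$ depends on this secret, the server divides by the constant $qn$ in \eqref{eq:server} and never skips a round, as is customary \cite{mcmahan}.

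The two cases coincide when $q=1$.

\textbf{Objectives.} We want the worst-case curve $\delta^*(\epsilon)$, defined as the supremum of \eqref{eq:profile} over the dimension, the loss, the data, and the number and behavior of the other clients.

\subsection{Challenges and Baseline}

The baseline is the Gaussian limit of DP-SGD \cite{bu}, which at rate $qp$ gives $\mu^2=q^2p^2T(e^{1/s^2}-1)$. Formula \eqref{eq:claimed} has an extra factor $1/2$ in the exponent, which the cited limit does not support. That slip is easy to correct, but two structural problems remain.

\textbf{Limitation 1: sampling decisions are reused.} Composition of amplified guarantees needs fresh secret randomness in each round. With momentum, earlier outputs carry information about the batches that still drive the current output.

\textbf{Limitation 2: both hypotheses are mixtures.} Removing a record does not remove its client.

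\begin{example}[Sampling a Client vs.\ Sampling a Record]\label{ex:mix}
Suppose a scalar message is $u$ without the record and $u+\Delta$ with it. One round compares $(1-q)\N(0,1)+q\N(u+\Delta,1)$ with $(1-q)\N(0,1)+q\N(u,1)$. Their $\chi^2$-divergence is $q^2(e^{\Delta^2}-1)$ at $u=0$, and tends to $q(e^{\Delta^2}-1)$ as $u\to\infty$.
\end{example}

Centered clipping forces $\|u\|\leqslant c$, but $u$ changes adaptively and $\Delta$ depends on all past batches. Accountants for correlated noise \cite{mmcc,near} address Limitation 1 by comparing a Gaussian mixture with a single Gaussian. To apply them here one has to reveal the selection, which loses the effect we want to measure.

\section{Privacy Analysis}

\subsection{Information in One Round}

We first quantify Example \ref{ex:mix} for small $\Delta$. Let $I(u)$ be the Fisher information matrix of the family $(1-q)\N(0,\mathbf I_d)+q\N(u,\mathbf I_d)$, where $d\geqslant2$. For a standard normal scalar $Z$, define
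\begin{equation}\label{eq:J}
\pi=\frac{qe^{cZ+c^2/2}}{1-q+qe^{cZ+c^2/2}},\qquad J(q,c)=q\cdot\max\big\{\E[\pi],\ \E[Z^2\pi]\big\}.
\end{equation}

\begin{lemma}[Worst-Case Information]\label{lem:J}
The maximum of $\lambda_{\max}(I(u))$ over $\|u\|\leqslant c$ is $J(q,c)$. We have $J(1,c)=1$, and the following hold for $q<1$.

1) $J$ is continuous and nondecreasing in $c$, $q^2\leqslant J\leqslant q$, and
\[
q-\tfrac12\sqrt{q(1-q)}\,e^{-c^2/8}\leqslant J(q,c)\leqslant \frac{q^2}{1-q}(1+c^2)e^{c^2}.
\]

2) If $q<1/2$ and $c_*=\sqrt{2\ln((1-q)/q)}$, then $J(q,c_*)=q/2$. A most informative direction is parallel to $u$ for $c\leqslant c_*$ and orthogonal to $u$ for $c\geqslant c_*$.

3) If $c^2=2\rho\ln(1/q)$ with $\rho>0$ fixed and $q\to0$, then $\ln J/\ln q$ tends to $2-2\rho$ for $\rho\leqslant1/3$, to $(1+\rho)^2/(4\rho)$ for $1/3\leqslant\rho\leqslant1$, and to $1$ for $\rho\geqslant1$.
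\end{lemma}
\begin{proof}
See Appendix \ref{apx:J}.
\end{proof}

\subsection{Tight Privacy of the Whole Protocol}

\begin{theorem}[Tight Privacy]\label{thm:main}
Fix $q\in(0,1]$ and $c>0$. Put $J=q$ for announced selection and $J=J(q,c)$ for hidden selection. Let the other parameters vary with $T\to\infty$ so that $C\leqslant R$,
\begin{equation}\label{eq:regime}
(1-\beta)T\to\infty,\qquad \lambda=O(1),\qquad \frac{(1-\beta)\ln T}{s}\to0,
\end{equation}
and, with the convention $0^0=1$,
\begin{equation}\label{eq:mu}
p^2T\sum_{j\in\mathbb Z}\Big(e^{J\lambda\beta^{|j|}}-1\Big)\ \longrightarrow\ \mu^2\in(0,\infty).
\end{equation}
Then $\delta^*(\epsilon)\to\delta_\mu(\epsilon)$ for every $\epsilon\geqslant0$.

If the selection is secret but the server divides by $|\mathcal S_t|$, the lower bound $\liminf\delta^*(\epsilon)\geqslant\delta_\mu(\epsilon)$ still holds with $J=J(q,c)$.
\end{theorem}
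\begin{proof}
(Sketch) We replace the rounds one at a time by nonadaptive Gaussian observations carrying information $J$. Lemma \ref{lem:J} gives the second-order term of each replacement the right sign. The third-order term depends on the \emph{posterior mean} of the record's contribution, which is $O(p/s)$ even when the contribution itself is much larger. These errors sum to $O(T^{-1/2})$. We then enclose the Gaussian experiment between two products of independent blocks whose limits agree as the blocks grow. The complete proof is in Appendices \ref{apx:main} and \ref{apx:clt}.
\end{proof}

\textbf{Interpretation of Theorem \ref{thm:main}.} Put $x=J\lambda$. Expanding the exponential shows that the left side of \eqref{eq:mu} equals
\[
\frac{T}{\sigma^2N^2}\cdot J\cdot\Psi,\qquad
\Psi=\sum_{k\geqslant1}\frac{x^{k-1}}{k!}\cdot\frac{\gamma(1+\beta^k)}{1-\beta^k},\qquad
1+\frac x4\leqslant\Psi\leqslant\frac{e^x-1}{x}.
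\]
The first factor is the cost of training with full batches and all clients. The second is the gain from client sampling. For hidden selection it is of order $q^2$ when $C$ is comparable to the per-coordinate noise $R\sigma$, but it is at least $q/2$ once $C\geqslant c_*R\sigma$. Lowering $\sigma$ to exploit amplification raises $c$, and so erodes the amplification.

The third factor is the price of small batches, and it is the only one that depends on $p$ or $\beta$. For DP-SGD with $q=1$ this price is $s^2(e^{1/s^2}-1)$, which is large when $s<1$. Here it is close to $1$ whenever $s^2\gg J(1-\beta)$. Reusing a batch through momentum therefore preserves amplification.

\textbf{Remark: the parameter range.} Condition \eqref{eq:regime} holds for fixed $p$ and $\beta$ with $s\propto\sqrt T$. It also holds for the tuning $1-\beta\propto T^{-1/2}$ used for robustness in \cite{lfh}, with any $s\gtrsim T^{-1/4}$, so the noise multiplier may tend to zero. The assumption $C\leqslant R$ is used only for the lower bound.

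\subsection{A Finite-Horizon Guarantee}

A limit theorem does not certify a particular run. The next bound does, at the price of treating the selection as announced.

\begin{theorem}[R\'enyi Guarantee]\label{thm:rdp}
For an integer $\alpha\geqslant2$, let $M_\alpha=\sum_{k=0}^\alpha\binom\alpha kp^k(1-p)^{\alpha-k}e^{k(k-1)/(2s^2)}$. For all parameters, with announced or secret selection and either denominator, both R\'enyi divergences of order $\alpha$ are at most
\[
\frac{T}{\alpha-1}\ln(1-q+qM_\alpha)+\frac{\alpha}{\alpha-1}\ln\Big(1-p+pe^{(\alpha-1)/((1-\beta)s^2)}\Big).
\]
The second term can be dropped if the momentum starts from $\bm m_{1,i}=(1-\beta)\bm g_{1,i}$.
\end{theorem}
\begin{proof}
See Appendix \ref{apx:rdp}.
\end{proof}

\textbf{Remark: comparison with DP-SGD.} $M_\alpha$ is the moment of one sampled Gaussian step \cite{mtz}. With the modified first step and $q=1$, the usual moments accountant is therefore valid for DP-BREM at every $\beta$.

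\section{Numerical Evaluation}\label{sec:eval}

We evaluate closed-form bounds at the parameters of \cite{brem}: $p=0.05$, $\beta=0.9$, $\delta=10^{-6}$, and $(N,T)=(600,1000)$ for MNIST or $(500,2000)$ for CIFAR-10. The bounds $R$ and $C$ are held at their initial values. All numbers concern worst-case data and losses, as the definition of DP requires.

\textbf{Full participation.} Take $q=1$ and $d=1$. Give the target the constant gradient $R$, and every other record the gradient $0$. All six settings in Table \ref{tab:attack} have $c>1/s$. As $n\to\infty$, the center tends to $0$, clipping becomes inactive, and the adversary observes $Y=Ab/s+Z$. Here $Z$ is standard normal, $b_t$ indicates that the target is in batch $t$, and $A$ is the lower triangular matrix with
\begin{equation}\label{eq:A}
A_{t1}=\beta^{t-1},\qquad A_{tr}=(1-\beta)\beta^{t-r}\quad(2\leqslant r\leqslant t).
\end{equation}
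Every row of $A$ sums to $1$.

\begin{lemma}[Linear Attack]\label{lem:attack}
Let $\mathcal E$ be an event about $b$ with probability $\omega$, and let $\nu=\|\E[Ab\mid\mathcal E]\|/s>0$. Suppose $a>0$ satisfies $\Phi(-a)+\Phi'(a)\sqrt T/s\leqslant1/2$. If the pair $(Ab/s+Z,\,Z)$ satisfies $(\epsilon,\delta)$-DP, then
$e^\epsilon\geqslant(\omega\Phi(-a)-\delta)/\Phi(-a-\nu)$.
\end{lemma}
\begin{proof}
Let $y$ be the unit vector along $\E[Ab\mid\mathcal E]$, and consider the event $\langle y,Y\rangle>\nu+a$. Without the record it has probability $\Phi(-a-\nu)$. With the record, $W=\langle y,Ab\rangle/s$ lies in $[0,\sqrt T/s]$ and has mean $\nu$ given $\mathcal E$. On this interval, $w\mapsto\Phi(w-\nu-a)$ lies above its tangent at $\nu$. Indeed, it is convex up to $\nu+a$, and beyond that it exceeds $1/2$ while the tangent does not. Hence the event has probability at least $\omega\Phi(-a)$.
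\end{proof}

Table \ref{tab:attack} uses the trivial event, with $\nu=p\sqrt T/s$ and $a=4.3$, except for the starred entries. Those use $\mathcal E=\{b_1=1\}$, with $\nu^2=s^{-2}\sum_t(p+(1-p)\beta^{t-1})^2$ and $a=3.9$. The unstarred gaps mainly reflect the extra $1/2$ in \eqref{eq:claimed}. The starred attacks also exploit the first batch, which enters the momentum with ten times the weight of any other.

\begin{table}[t]
\centering\small
\caption{Reported budgets and proved lower bounds for $q=1$.}
\label{tab:attack}
\begin{tabular}{l|ccc|ccc}
\hline
 & \multicolumn{3}{c|}{MNIST} & \multicolumn{3}{c}{CIFAR-10}\\
\hline
$\sigma$ & 0.15 & 0.06 & 0.029 & 0.14 & 0.077 & 0.042\\
$\epsilon$ reported in \cite{brem} & 1 & 3 & 8 & 2 & 4 & 9\\
Lower bound on $\epsilon$ & 1.5 & 4.2 & 15.2$^*$ & 2.9 & 5.7 & 14.0$^*$\\
\hline
\end{tabular}
\end{table}

\textbf{Impact of $q$.} The CIFAR-10 experiments of \cite{brem} also use $q=0.2$ at $\epsilon=2$. Holding \eqref{eq:claimed} at its $q=1$ value $\mu\approx0.46$ gives $\sigma\approx0.0335$. With $R=20$ and $C=5$, this is $c\approx7.5$, far above $c_*\approx1.67$. Lemma \ref{lem:J} gives $J>0.999q$, so keeping the selection secret gains almost nothing. The limit formula \eqref{eq:mu} evaluates to $\mu\approx1.20$.

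\section{Related Work}

Has\i rc\i o\u{g}lu and G\"und\"uz \cite{hg} is the closest work on client sampling. They bound its effect on record-level privacy without momentum, and observe that the benefit depends on the local dataset size. Girgis et al.\ \cite{girgis} noted that the two sampling rates need not multiply, and Liu et al.\ \cite{liu} give R\'enyi bounds for two-stage sampling. Theorem \ref{thm:main} identifies the exact limiting factor, shows how the clipping radius controls it, and allows dependence between rounds.

Without client sampling and centered clipping, noisy momentum is a matrix mechanism. Choquette-Choo et al.\ \cite{mmcc} analyze such mechanisms by bounding the posterior probability of participation. Our Step 3 is a moment version of their idea, and our proof of Theorem \ref{thm:rdp} starts with their reduction to a scalar Gaussian mixture. Later work gives Monte Carlo accountants \cite{near,dg} and deterministic upper bounds \cite{sk,kan}. In these analyses the law without the record reduces to a single Gaussian.

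The link between Fisher information and Gaussian limits is classical in statistics and appears for DP in \cite{dsz}. The price of small batches in DP-SGD is studied in \cite{raisa}. The calibration in Lemma \ref{lem:J}(3) follows sparse mixture detection \cite{dj}. Our proofs use Lindeberg's replacement method, Kahane's interpolation \cite{kahane}, and a convexity theorem of Chen \cite{chen}.

\section{Conclusions}

This paper determined the limiting worst-case privacy of client momentum with centered clipping and two levels of sampling. Record sampling keeps its benefit, while the benefit of secret client sampling is set by the robustness radius. Two questions remain open. We have no practical finite-horizon accountant that attains $J(q,c)$. Also, for secret selection with the denominator $|\mathcal S_t|$, our results only place the limiting curves between those for $J(q,c)$ and $q$.

\begin{thebibliography}{99}\small
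\bibitem{abadi} M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
\bibitem{bu} Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.
\bibitem{chen} W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
\bibitem{near} C. Choquette-Choo, A. Ganesh, S. Haque, T. Steinke, A. Thakurta. Near exact privacy amplification for matrix mechanisms. arXiv:2410.06266.
\bibitem{mmcc} C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. ICLR, 2024.
\bibitem{dg} A. Dong, A. Ganesh. Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338.
\bibitem{gdp} J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.
\bibitem{dsz} J. Dong, W. Su, L. Zhang. A central limit theorem for differentially private query answering. NeurIPS, 2021.
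\bibitem{dj} D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist., 2004.
\bibitem{girgis} A. Girgis, D. Data, S. Diggavi, P. Kairouz, A. Suresh. Shuffled model of federated learning: Privacy, communication and accuracy trade-offs. arXiv:2008.07180.
\bibitem{brem} X. Gu, M. Li, L. Xiong. DP-BREM: Differentially-private and Byzantine-robust federated learning with client momentum. arXiv:2306.12608.
\bibitem{hg} B. Has\i rc\i o\u{g}lu, D. G\"und\"uz. Privacy amplification via random participation in federated learning. arXiv:2205.01556.
\bibitem{kahane} J.-P. Kahane. Sur le chaos multiplicatif. Ann. Sci. Math. Qu\'ebec, 1985.
\bibitem{lfh} S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
\bibitem{liu} J. Liu et al. Cross-silo federated learning with record-level personalized differential privacy. arXiv:2401.16251.
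\bibitem{fedavg} H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{mcmahan} H. B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. ICLR, 2018.
\bibitem{mtz} I. Mironov, K. Talwar, L. Zhang. R\'enyi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.
\bibitem{raisa} O. R\"ais\"a, J. J\"alk\"o, A. Honkela. Subsampling is not magic: Why large batch sizes work for differentially private stochastic optimisation. ICML, 2024.
\bibitem{sk} J. Schuchardt, N. Kalinin. Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636.
\bibitem{kan} P. Wang et al. Optimization risk bounds for Kolmogorov-Arnold networks trained by DP-SGD with correlated noise. arXiv:2605.12648.
\end{thebibliography}

\appendix

\section{Notation and a Useful Lemma}\label{apx:model}

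\textbf{Reduced model.} Reveal to the adversary the other clients' coins and selections, and the sampling decisions for all records except the target. Their law does not depend on the target, so it suffices to prove upper bounds for each fixed value of them.

Let $b\in\{0,1\}^T$ be the target's sampling decisions. They are i.i.d.\ Bernoulli$(p)$ under $P$, and $b=0$ under $Q$. Let $\zeta_t$ indicate that its client $i$ is selected, and put
\[
v_t=\frac{\Clip_C(\bm m_{t,i}-\tilde{\bm m}_{t-1})}{R\sigma},\qquad Y_t=\zeta_tv_t+Z_t.
\]
The output of round $t$ is $Y_t$ for hidden selection and $(\zeta_t,Y_t)$ for announced selection. Let $F_v$ be its law when $v_t=v$. By induction on $t$, the outputs determine the models and the rest of the view. The client updates its momentum in every round, so $v_t=v_t(b)$ depends only on $b$ and the earlier outputs. Since clipping is $1$-Lipschitz, for every fixed history we have
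\begin{equation}\label{eq:lip}
\|v_t(b)\|\leqslant c,\qquad \|v_t(b)-v_t(b')\|\leqslant\frac1s\sum_rA_{tr}|b_r-b'_r|,
\end{equation}
with $A$ as in \eqref{eq:A}. The likelihood ratio is $L=\E_b\prod_t dF_{v_t(b)}/dF_{v_t(0)}$.

\textbf{Gaussian experiments.} For a positive semidefinite matrix $G$, let
\[
L_G=\E_b\exp(b^\top X-b^\top Gb/2),\qquad X\sim\N(0,G).
\]
This is the likelihood ratio of $Mb+Z$ against $Z$ whenever $M^\top M=G$. Let $B_k$ be the $k\times k$ lower triangular matrix with entries $(1-\beta)\beta^{t-r}$.

A \emph{test function} is a convex $C^3$ function $\varphi$ on $[0,\infty)$ whose second derivative has compact support. It is Lipschitz, and it is the sum of a linear function and a bounded one. Both hinge functions in \eqref{eq:profile} are uniform limits of test functions. Put $\Gamma_\varphi(\nu)=\E\varphi(e^{\nu Z-\nu^2/2})$, which is continuous in $\nu$.

\begin{lemma}[Kahane's Interpolation \cite{kahane}]\label{lem:kahane}
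Let $X,X'$ be centered Gaussian vectors with covariances $\Sigma,\Sigma'$, such that $y^\top\Sigma y\leqslant y^\top\Sigma'y$ for all $y\geqslant0$. Let $\varphi$ be a test function or a convex power function. For all positive weights $w_b$,
\[
\E\varphi\Big(\sum_bw_be^{X_b-\Sigma_{bb}/2}\Big)\leqslant\E\varphi\Big(\sum_bw_be^{X'_b-\Sigma'_{bb}/2}\Big).
\]
In particular, $\E\varphi(L_G)\leqslant\E\varphi(L_{G'})$ if $x^\top Gx\leqslant x^\top G'x$ for all $x\geqslant0$.
\end{lemma}
\begin{proof}
Take $X,X'$ independent. Set $X^h=\sqrt{1-h}\,X+\sqrt h\,X'$ and $y_b=w_b\exp(X^h_b-\operatorname{Var}(X^h_b)/2)$. Gaussian integration by parts gives
\[
\frac{d}{dh}\E\varphi\Big(\sum_by_b\Big)=\frac12\E\Big[\varphi''\Big(\sum_by_b\Big)\,y^\top(\Sigma'-\Sigma)y\Big]\geqslant0.
\]
For the last claim, use $\Sigma_{bb'}=b^\top Gb'$ and $x=\sum_by_bb$.
\end{proof}

\section{Proof of Lemma \ref{lem:J} (Worst-Case Information)}\label{apx:J}

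Let $\pi_u$ be the posterior probability of selection under $F_u$. Then
\begin{equation}\label{eq:ratio}
\frac{dF_{u+\Delta}}{dF_u}=1+\pi_u\cdot\big(e^{\langle\Delta,Y-u\rangle-\|\Delta\|^2/2}-1\big),\qquad
\E_{F_u}[\pi_uf(Y)]=q\,\E f(u+Z).
\end{equation}
The score is $S_u=\pi_u\cdot(Y-u)$, so $I(u)=q\,\E[\pi_u(u+Z)ZZ^\top]$. The case $q=1$ is immediate, so assume $q<1$.

Put $a=\|u\|$ and $m=\ln\frac q{1-q}+\frac{a^2}2$. Then $\pi_u(u+Z)=(1+e^{-m-az})^{-1}$, where $z$ is the component of $Z$ along $u$. Averaging over $\pm z$ gives
\[
\bar\pi(z)=\frac12+\frac{\sinh m}{2(\cosh m+\cosh az)}.
\]
The eigenvalues of $I(u)$ are $I_\parallel=q\E[z^2\bar\pi]$ along $u$ and $I_\perp=q\E[\bar\pi]$ orthogonally to $u$. Both are at most $q$, both equal $q^2$ at $a=0$, and both equal $q/2$ at $m=0$.

If $m\leqslant0$, then $\bar\pi$ is nondecreasing in $a|z|$ and in $m$. Hence $I_\parallel$ is nondecreasing in $a$, and $I_\parallel\geqslant I_\perp$ by Chebyshev's association inequality. If $m\geqslant0$, then $\bar\pi$ is nonincreasing in $|z|$, so $I_\perp\geqslant I_\parallel$. Moreover, $I_\perp=\E_{F_u}\pi_u^2$ is nondecreasing in $a$ by conditional Jensen, because the observation $a\zeta+z$ can be simulated from one with larger $a$. Thus $\lambda_{\max}(I(u))$ is continuous and nondecreasing in $a$. This proves the main claim and part 2.

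For the displayed bounds in part 1, take $a=c$ and $x=m+cz$, and integrate $\pi\leqslant e^x$ and $1-\pi\leqslant e^{-x/2}/2$. For part 3, note that $\pi$ is within a factor $2$ of $\min\{1,e^x\}$. Substituting $z=y\sqrt{2\ln(1/q)}$, Laplace's method gives for both eigenvalues the exponent
\[
1+\min_y\big\{y^2+(1-\rho-2\sqrt\rho\,y)_+\big\}.
\]
In the three ranges of $\rho$, the minimizer is $\sqrt\rho$, $(1-\rho)/(2\sqrt\rho)$ and $0$, respectively. \qed

\section{Proof of Theorem \ref{thm:main} (Tight Privacy)}\label{apx:main}

We use the following limit, which is proved in Appendix \ref{apx:clt}.

\begin{lemma}[Gaussian Limit]\label{lem:clt}
Let $g>0$, $p$ and $\beta$ vary with $T$. Suppose that $(1-\beta)T\to\infty$, that $g(1-\beta)=O(1)$, and that $\nu_T^2:=p^2T\sum_{j\in\mathbb Z}(e^{g\gamma\beta^{|j|}}-1)$ is bounded. Then $\E\varphi(L_{gB_T^\top B_T})-\Gamma_\varphi(\nu_T)\to0$ for every test function $\varphi$.
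\end{lemma}

Fix a test function $\varphi$ and $\tau\in(0,1/2)$. Since $\sum_j\beta^{|j|}=1/\gamma$, condition \eqref{eq:mu} gives $p/s=O(T^{-1/2})$. All error terms below are uniform over the instance.

The identities \eqref{eq:ratio} also hold for announced selection, with $\pi_u=\zeta$ and $I(u)=q\mathbf I_d$. In both cases $\pi_u^k\leqslant\pi_u$ for $k\geqslant1$. For $\|\Delta\|\leqslant1$ and $\ell=dF_{u+\Delta}/dF_u$, we therefore have, with norms taken under $F_u$,
\begin{equation}\label{eq:local}
\big\|\ell-1-\langle\Delta,S_u\rangle\big\|_2\leqslant\big(e^{\|\Delta\|^2}-1-\|\Delta\|^2\big)^{1/2}\leqslant\|\Delta\|^2,\qquad \|\ell-1\|_3=O(\|\Delta\|).
\end{equation}

\textbf{Step 1: truncation.} First set $b_1=0$. Given $b$ with $b_1=1$, \eqref{eq:lip} and the chain rule bound the Kullback--Leibler divergence between the original and modified output laws by $1/(2(1-\beta^2)s^2)$. By Pinsker's inequality, $P$ changes in total variation by at most $p/(2s\sqrt{1-\beta})$, which tends to $0$.

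Now let $x_t(b)=s^{-1}\sum_{r\geqslant2}A_{tr}b_r$. These weights $A_{tr}$ are at most $1-\beta$ and sum to at most $1$, so $\E e^{sx_t/(1-\beta)}\leqslant e^{2p/(1-\beta)}$. By \eqref{eq:regime},
\[
\Pr[\max_tx_t>\tau]\leqslant Te^{-(\tau s-2p)/(1-\beta)}\to0.
\]
We may therefore replace $v_t(b)$ by $u_t+\Delta_t(b)$, where $u_t=v_t(0)$ and $\Delta_t(b)=\Clip_\tau(v_t(b)-u_t)$. This preserves \eqref{eq:lip}, and $\|\Delta_t(b)\|\leqslant\hat x_t(b):=\min\{x_t(b),\tau\}$. Call the new likelihood ratio $\hat L$. Since $Q$ is unchanged, $\E_Q|L-\hat L|\to0$.

For a constant $\kappa\in(0,2]$, let $\hat L_\kappa$ be the likelihood ratio of the experiment that outputs $\N(\kappa\hat x_t(b),1)$ in round $t$. By the same tail bound, it is within $o(1)$ in $L^1$ of $L_{gB_{T-1}^\top B_{T-1}}$ with $g=\kappa^2/s^2$. Lemma \ref{lem:clt} gives
\begin{equation}\label{eq:gauss}
\E\varphi(\hat L_\kappa)=\Gamma_\varphi(\mu_T(\kappa))+o(1),\qquad \mu_T(\kappa)^2=p^2T\sum_{j}\big(e^{\kappa^2\lambda\beta^{|j|}}-1\big).
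\end{equation}
As $\lambda$ is bounded, $\mu_T(\kappa)/\mu_T(\sqrt J)\to1$ uniformly in $T$ when $\kappa\to\sqrt J$.

\textbf{Step 2: replacing one round.} Let $L^{(t)}$ be the likelihood ratio of the hybrid that uses the truncated protocol in rounds $1,\dots,t$ and the Gaussian outputs afterwards. Thus $L^{(T)}=\hat L$ and $L^{(0)}=\hat L_\kappa$. Hybrids $t$ and $t-1$ differ only in round $t$, and their later rounds do not depend on its output.

Condition on all the other rounds. Let $W$ be their likelihood ratio, let $(w_b)$ be the posterior law of $b$ given them, and put $\bar x_t=\sum_bw_b\hat x_t(b)$. Then $L^{(t)}=W(1+U)$ and $L^{(t-1)}=W(1+U')$, where
\[
U=\sum_bw_b\Big(\frac{dF_{u_t+\Delta_t(b)}}{dF_{u_t}}-1\Big),\qquad
U'=\sum_bw_b\Big(e^{\kappa\hat x_t(b)Z-\kappa^2\hat x_t(b)^2/2}-1\Big).
\]
Under $Q$, both have conditional mean $0$. Minkowski's inequality, \eqref{eq:local} and Lemma \ref{lem:J} give $\|U\|_3+\|U'\|_3=O(\bar x_t)$ and the first bound in
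\begin{equation}\label{eq:var}
\|U\|_2\leqslant(\sqrt J+\tau)\bar x_t,\qquad \kappa\bar x_t\leqslant\|U'\|_2\leqslant\kappa e^{\kappa^2\tau^2/2}\bar x_t.
\end{equation}
The second follows from $\E U'^2=\sum_{b,b'}w_bw_{b'}(e^{\kappa^2\hat x_t(b)\hat x_t(b')}-1)$.

For all $W>0$ and $y\geqslant-1$,
\[
\varphi(W(1+y))=\varphi(W)+W\varphi'(W)y+\tfrac12W^2\varphi''(W)y^2+O(W|y|^3).
\]
For $|y|\leqslant1/2$ this is Taylor's theorem, since the remainder vanishes unless $W$ is bounded. For $|y|>1/2$ it holds because $\varphi$ is Lipschitz and $W\varphi''(W)$ is bounded. Taking expectations,
\begin{equation}\label{eq:swap}
\E\varphi(L^{(t)})-\E\varphi(L^{(t-1)})=\tfrac12\E_Q\big[W^2\varphi''(W)(\|U\|_2^2-\|U'\|_2^2)\big]+O\big(\E_Q[W\bar x_t^3]\big).
\end{equation}

\textbf{Step 3: bounding the posterior.} We have $\E_Q[W\bar x_t^3]=\E_P\bar x_t^3$, where $P$ now refers to the hybrid without round $t$. Fix $r\geqslant2$. By conditional Jensen, the third moment of the posterior mean of $b_r$ can only increase if we also reveal all selections and all other coordinates of $b$.

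After this, the likelihood ratio $\Lambda$ of $b_r=1$ against $b_r=0$ is a product of Gaussian likelihood ratios with predictable shifts. By \eqref{eq:lip} and $\kappa\leqslant2$, the squared shifts sum to at most $4\sum_{t'}A_{t'r}^2/s^2\leqslant4\lambda$. Writing $\E_0$ for expectation given $b_r=0$, we get $\E_0\Lambda=1$ and $\E_0\Lambda^3\leqslant e^{12\lambda}$. The posterior mean is $p\Lambda/(1-p+p\Lambda)$, and its third moment under $P$ is
\[
\E_0\frac{p^3\Lambda^3}{(1-p+p\Lambda)^2}\leqslant p^3\,\E_0\max\{\Lambda,\Lambda^3\}\leqslant2e^{12\lambda}p^3.
\]
Since $\hat x_t\leqslant s^{-1}\sum_{r\geqslant2}A_{tr}b_r$, Minkowski's inequality gives $\E_P\bar x_t^3=O(p^3/s^3)$. The errors in \eqref{eq:swap} therefore sum to $O(Tp^3/s^3)=O(T^{-1/2})$.

\textbf{Step 4: the upper bound.} Take $\kappa=\sqrt J+\tau$. By \eqref{eq:var}, the main term of \eqref{eq:swap} is nonpositive. Summing over $t$ and using \eqref{eq:gauss} gives
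\[
\E\varphi(L)\leqslant\Gamma_\varphi(\mu_T(\kappa))+o(1),
\]
uniformly over instances. Let $T\to\infty$, then $\tau\to0$, and then let $\varphi$ approach each hinge function. This proves $\limsup\delta^*(\epsilon)\leqslant\delta_\mu(\epsilon)$.

\textbf{Step 5: the lower bound.} Take $u\in\mathbb R^2$ with $\|u\|<c$, and a unit eigenvector $e$ for the largest eigenvalue $J_u$ of $I(u)$. Use linear losses. The target has gradient $Re$, and the other records of its client have gradient $0$. Every other client follows the protocol with full batches, and all its records have gradient $-R\sigma u$. This vector has norm less than $C\leqslant R$, so it is not clipped.

Fix $T$ and let $n\to\infty$. By the law of large numbers and induction, $\tilde{\bm m}_t\to-R\sigma u$ in probability for every $t\geqslant1$, with either denominator. Hence, for $t\geqslant2$,
\begin{equation}\label{eq:instance}
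v_t(b)\to\Clip_c\big(u+s^{-1}(Ab)_t\,e\big).
\end{equation}
When the denominator is known, the adversary recovers $Y_t$ by subtracting its own messages. Otherwise, let $k_t$ be the number of its selected clients and $\bm z_t$ the sum of their clipped messages. It computes
\[
k_t(\tilde{\bm m}_t-\tilde{\bm m}_{t-1})-\bm z_t=\frac{k_tR\sigma Y_t-\zeta_t\bm z_t}{k_t+\zeta_t}.
\]
For $t\geqslant2$ this is $R\sigma Y_t+o(1)$ in probability, because $k_t\to\infty$ and $\bm z_t/k_t\to0$. The divergences in \eqref{eq:profile} are lower semicontinuous under weak convergence. So $\delta^*$ is at least the curve of the limit experiment \eqref{eq:instance} on rounds $2,\dots,T$.

Take $\tau<\min\{c-\|u\|,\sqrt{J_u}\}$. When $b_1=0$ and $\max_tx_t\leqslant\tau$, the clipping in \eqref{eq:instance} is inactive. As in Step 1, we may thus assume $u_t=u$ and $\Delta_t(b)=\hat x_t(b)e$. Then \eqref{eq:local} gives $\|U\|_2\geqslant(\sqrt{J_u}-\tau)\bar x_t$. With $\kappa=(\sqrt{J_u}-\tau)\exp(-\tau^2)$, the main term of \eqref{eq:swap} is nonnegative by \eqref{eq:var}. Hence $\E\varphi(L)\geqslant\Gamma_\varphi(\mu_T(\kappa))-o(1)$.

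Let $T\to\infty$, $\tau\to0$ and $\|u\|\to c$ in this order, so that $J_u\to J$. Approximating the hinge functions gives $\liminf\delta^*(\epsilon)\geqslant\delta_\mu(\epsilon)$. \qed

\section{Proof of Lemma \ref{lem:clt} (Gaussian Limit)}\label{apx:clt}

Put $h=1/(1-\beta)$ and $V=\sum_j(e^{g\gamma\beta^{|j|}}-1)$, so that $V\geqslant g$. Fix $H\geqslant1$ and cut time into blocks of length $k=\lceil Hh\rceil$. Note that $T/k\to\infty$.

\textbf{Decoupling the blocks.} Consider one block, with input $x\in\mathbb R^k$ and incoming momentum $m_0$. Its momentum is $m_t=\beta^tm_0+y_t$, where $y=B_kx$. If $x\geqslant0$ and $m_0\geqslant0$, then $\sum_{t=1}^km_t^2\geqslant\|y\|^2$. In the other direction, expanding the squares gives
\[
\sum_{t=1}^km_t^2+hm_k^2-hm_0^2=\|y\|^2+hy_k^2+2m_0\langle w,x\rangle-Dm_0^2\leqslant\|y\|^2+hy_k^2+\frac{\langle w,x\rangle^2}{D},
\]
where
\[
w_r=(1-\beta)\sum_{t=r}^k\beta^{2t-r}+\beta^{2k-r}\leqslant2\beta^r,\qquad
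D=h(1-\beta^{2k})\Big(1-\frac{\beta^2}{1+\beta}\Big)\geqslant\frac h3.
\]
Define $G^-$ and $G^+$ by $x^\top G^-x=g\|y\|^2$ and $x^\top G^+x=g(\|y\|^2+hy_k^2+\langle w,x\rangle^2/D)$.

Sum these inequalities over the blocks. The terms $hm_k^2-hm_0^2$ telescope to a nonnegative number, since the first $m_0$ is $0$. Lemma \ref{lem:kahane} now gives
\begin{equation}\label{eq:sandwich}
\E\varphi\Big(\prod_{i\leqslant\lfloor T/k\rfloor}L_i^-\Big)\leqslant\E\varphi(L_{gB_T^\top B_T})\leqslant\E\varphi\Big(\prod_{i\leqslant\lceil T/k\rceil}L_i^+\Big),
\end{equation}
where the $L_i^\pm$ are independent copies of $L_{G^\pm}$.

We have $G^-_{rr'}=g\gamma(\beta^{|r-r'|}-\beta^{2k+2-r-r'})$ and $0\leqslant G^+_{rr'}-G^-_{rr'}\leqslant(g/h)(\beta^{2k-r-r'}+12\beta^{r+r'})$. So for $G=G^\pm$, all entries lie in $[0,\eta]$ with $\eta=14g/h=O(1)$, and $\sum_{r,r'}|G_{rr'}-g\gamma\beta^{|r-r'|}|=O(gh)$. Also $\sum_j|j|(e^{g\gamma\beta^{|j|}}-1)=O(gh)$. Therefore
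\begin{equation}\label{eq:chi}
\chi:=p^2\sum_{r,r'}(e^{G_{rr'}}-1)=p^2\big(kV+O(gh)\big)=\frac kT\,\nu_T^2\big(1+O(1/H)\big),
\end{equation}
with a constant independent of $H$.

\textbf{Moments of one block.} Put $\vartheta=kp\sqrt\eta$. Then $(T/k)\vartheta^2=O(Hp^2Tg)=O(H)$, so $\vartheta\to0$ and $(T/k)\vartheta^3\to0$. The moments of $L_G$ can be dominated by rare blocks in which the record is sampled many times, so we truncate.

Let $|b|$ be the number of ones in the block, let $M=3+\eta^{-1/2}$, and replace $b$ by $\hat b=b\,\mathbf 1\{|b|<M\}$. The bound $\E[|b|(|b|-1)(|b|-2)]\leqslant(kp)^3$ gives
\begin{equation}\label{eq:trunc}
\Pr[|b|\geqslant M]\leqslant\vartheta^3,\qquad \E\big[|b|\,\mathbf 1\{|b|\geqslant M\}\big]\leqslant\eta(kp)^3.
\end{equation}
By the first bound, truncating every block changes each product in \eqref{eq:sandwich} by $o(1)$ in $L^1$.

Let $\hat L$ be the truncated likelihood ratio of one block. For $j\leqslant4$ and independent copies $\hat b^1,\dots,\hat b^j$,
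\[
\E\hat L^j=\E\exp\Big(\sum_{i<i'}\hat b^{i\top}G\hat b^{i'}\Big)=\E\prod_a(1+f_a),\qquad f_a=(e^{G_{rr'}}-1)\,\hat b^i_r\hat b^{i'}_{r'},
\]
where $a$ ranges over the pairs $\{(i,r),(i',r')\}$ with $i<i'$. The product is at most $e^{6\eta M^2}=O(1)$, so it equals $1+\sum_af_a+O(\sum_{a\ne a'}f_af_{a'})$. Two distinct pairs involve three or four distinct sampling decisions. Hence
\[
\E\sum_{a\ne a'}f_af_{a'}=O\big(\eta^2(kp)^3+\eta^2(kp)^4\big)=O(\vartheta^3).
\]
The second bound in \eqref{eq:trunc} gives $\E\sum_af_a=\binom j2\chi+O(\vartheta^4)$. Thus $\E\hat L^j=1+\binom j2\chi+O(\vartheta^3)$, and $U=\hat L-1$ satisfies
\[
\E U=0,\qquad \E U^2=\chi+O(\vartheta^3),\qquad \E U^4=(6-12+6)\chi+O(\vartheta^3)=O(\vartheta^3).
\]

\textbf{Passing to the limit.} Take any subsequence along which $(T/k)\chi\to\nu^2$. The fourth moments sum to $o(1)$ over the blocks. Hence $\sum_iU_i\Rightarrow\N(0,\nu^2)$ by Lyapunov's theorem, while $\sum_iU_i^2\to\nu^2$ and $\max_i|U_i|\to0$ in probability. It follows that $\sum_i\ln(1+U_i)\Rightarrow\N(-\nu^2/2,\nu^2)$.

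The product has mean $1$, and $\varphi$ is a linear function plus a bounded continuous one. So the corresponding side of \eqref{eq:sandwich} tends to $\Gamma_\varphi(\nu)$. By \eqref{eq:chi}, both sides are $\Gamma_\varphi(\nu_T+O(1/H))+o(1)$. Letting $H\to\infty$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:rdp} (R\'enyi Guarantee)}\label{apx:rdp}

Reveal the set $\mathcal T$ of rounds in which the client is selected, and condition on it. For $t\in\mathcal T$, \eqref{eq:lip} gives
\[
\langle v_t(b)-v_t(0),\,v_t(b')-v_t(0)\rangle\leqslant(Ab)_t(Ab')_t/s^2.
\]
Apply Lemma \ref{lem:kahane} to one round at a time, from the last to the first, conditioning on the other rounds. This bounds $\E L^\alpha$ and $\E L^{1-\alpha}$ by the same moments of $L_G$, where $x^\top Gx=s^{-2}\sum_{t\in\mathcal T}(Ax)_t^2$.

\textbf{The negative moment.} Chen \cite[Theorem 1]{chen} proves the following. If $f$ is convex, $Z$ is a standard Gaussian vector, and $\E e^{af(Z)}<\infty$ for all $a>0$, then $\psi(a)=a^{-1}\ln\E e^{af(Z)}$, with $\psi(0)=\E f(Z)$, is convex on $\mathbb R$. Take $f=\ln L_G$, which is convex and Lipschitz in $Z$. Then $\psi(1)=0$, and comparing secant slopes gives $-\psi(1-\alpha)/\alpha\leqslant\psi(\alpha)/(\alpha-1)$. Equivalently, $\E L_G^{1-\alpha}\leqslant\E L_G^\alpha$.

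\textbf{The positive moment.} For independent copies $b^1,\dots,b^\alpha$ of $b$,
\[
\E L_G^\alpha=\E\exp\Big(s^{-2}\sum_{t\in\mathcal T}\sum_{i<j}(Ab^i)_t(Ab^j)_t\Big).
\]
Write $(Ab^i)_t=\beta^{t-1}b_1^i+y^i_t$. These numbers lie in $[0,1]$, so $(Ab^i)_t(Ab^j)_t\leqslant y^i_ty^j_t+\beta^{t-1}(b^i_1+b^j_1)$. The variables $b_1^i$ are independent of the $y^i$, and they contribute a factor of at most $(1-p+pe^{(\alpha-1)/((1-\beta)s^2)})^\alpha$.

Extend $(b^i_r)_{2\leqslant r\leqslant T}$ to a two-sided i.i.d.\ sequence $\tilde b^i$. Then $y^i_t\leqslant\sum_{l\geqslant0}(1-\beta)\beta^l\tilde b^i_{t-l}$, which is a convex combination of shifts of $\tilde b^i$. With the other copies fixed, $\exp(s^{-2}\sum_{t\in\mathcal T}\sum_{i<j}y^i_ty^j_t)$ is convex and nondecreasing in $y^i$. All shifts have the same law, so by Jensen's inequality replacing $y^i$ with $\tilde b^i$ cannot decrease the expectation.

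After all $\alpha$ replacements the rounds are independent, and the expectation is $M_\alpha^{|\mathcal T|}$. Averaging over $\mathcal T$ gives $(1-q+qM_\alpha)^T$. With the modified first step, $A=B_T$ and the shift argument applies to $Ab^i$ itself, so the extra factor is absent. \qed

\end{document}
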